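\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-Case Variance of Sample Average Approximation Bounds\\ with Orthogonal Array Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound on the optimal value of a stochastic program with $m$ random variables is commonly estimated by averaging the optimal values of $t$ sampled problems with $n$ scenarios each. Chen, Lim, Qian, Linderoth and Wright proposed taking the batches of scenarios to be slices of one orthogonal array. The known variance formulas for this scheme apply when the optimal value behaves like a sample mean. We ask how much the scheme can \emph{increase} the variance when nothing of this kind is assumed, and we answer the question for arrays of index one. With Bush arrays, the variance can be $t$ times that of independent Latin hypercube batches, because all slices have the same parity. For $m$ up to a constant times $n/\log n$, we prove that parity is the only cause of an unbounded loss. Without it the factor is at most $3+o(1)$, and the constant $3$ is sharp. We then add a few random swaps to each batch. For odd prime powers $n$ and every $m\le n$, the resulting scheme removes main effects and bivariate interactions asymptotically, and loses at most a factor $1+O(n^{-1/2})$ on any problem.
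\end{abstract}

\section{Introduction}

Sample-average approximation (SAA) replaces the expectation in a stochastic program by an average over a batch of scenarios. The expected optimal value of the sampled problem is a lower bound on the true optimal value, and it can be estimated by solving several sampled problems (Mak et al.\ 1999). A standard choice is to use independent Latin hypercube (ILH) batches (McKay et al.\ 1979).

Chen et al.\ (2014) proposed two ways of making the batches dependent. Sliced Latin hypercube (SLH) sampling, due to Qian (2012), stratifies each variable across the batches. Sliced orthogonal array based Latin hypercube (SOLH) sampling, due to Hwang et al.\ (2016), also stratifies each pair of variables. Their analysis of SOLH assumes a linear program with finite support and a unique solution. The optimal value is then asymptotically a sample mean, and results on numerical integration can be used.

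The variance of a sample mean over such designs is well understood; see Stein (1987), Owen (1994), Hwang et al.\ (2016), Ai et al.\ (2016), and the recent preprint arXiv:2612.41809. Worst-case guarantees are also known. Owen (1997) proved that a Latin hypercube sample of size $t$ has at most $t/(t-1)$ times the Monte Carlo variance. The same bound follows for SLH relative to ILH, on every problem, because SLH batches are linked only through the positions of scenarios inside their strata. Under SOLH the strata themselves are linked. An optimal value can depend on the strata of all $n$ scenarios in an arbitrary nonlinear way, so formulas for sample means give no corresponding guarantee.

In this paper, we determine how much worse than ILH the SOLH scheme can be. We treat arrays of index one. Each batch is then an ordinary Latin hypercube design, so the two schemes estimate the same quantity. Table~\ref{tb} summarizes the results. The parity of a batch, for an even set of variables, is the product of the signs of the corresponding permutations.

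\begin{table}[htbp]
\centering
\caption{Largest ratio of the variance to that under ILH, for $t=n$ batches. The first and last rows hold for all $2\le m\le n$, and the others for $m\le c_0n/\log n$.}\label{tb}
\begin{tabular}{llll}
\hline
Scheme & Array & Problems & Ratio\\
\hline
SOLH & Bush & all & $n$\\
SOLH & worst array, $m\ge4$ & uncorrelated with parities & $\le 3+o(1)$, sharp\\
SOLH & worst array, $m=2,3$ & uncorrelated with parities & $\le 2+o(1)$, sharp\\
SOLH & random Bush, $n$ even & uncorrelated with parities & $2+o(1)$\\
SOLH & random Bush, $n$ odd & uncorrelated with parities & $1+o(1)$\\
SOLH with swaps & random Bush, $n$ odd & all & $1+o(1)$\\
\hline
\end{tabular}
\end{table}

A loss occurs on very simple problems. When $n$ is a large power of two, SOLH raises the variance by about $88\%$ for a linear program with one decision variable and two binary random variables.

Our proofs use Fourier analysis on the symmetric group, following Diaconis and Shahshahani (1981). For $m=2$ the batches are the rows of a Latin square, and their correlations are normalized characters, for which strong bounds are known (Roichman 1996, Larsen and Shalev 2008). Fitas (2026) studies a worst-case problem of this type for balanced orderings of four objects. Parities of Latin squares and orthogonal arrays have been studied for other reasons (Alon and Tarsi 1992, Franceti\'c et al.\ 2018). For $m\ge3$ the correlations are no longer characters, and most of our work goes into bounding them uniformly in $m$. One tool is a matrix version of an inequality of Carlen et al.\ (2006).

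Section~\ref{sec:pre} describes the sampling schemes and a decomposition of functions of a batch. Section~\ref{sec:cor} bounds the correlation between two batches. Section~\ref{sec:worst} derives the worst-case variance of SOLH and gives examples. Section~\ref{sec:swap} introduces and analyzes the scheme with swaps, and Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

We write $Z_n=\{1,\dots,n\}$, and $S_n$ for its group of permutations. Throughout, $2\le m\le n$ and $2\le t\le n$. Constants implied by $O(\cdot)$ are absolute. In proving statements that contain such constants, we may and do assume that $n$ is large.

\subsection{Lower Bound Estimators}

Consider the problem $\min_{x\in X}\E[G(x,\xi)]$, where $\xi=(\xi^1,\dots,\xi^m)$ is uniform on $(0,1]^m$. A batch is an $n\times m$ matrix $D=(\xi_{ik})$ with rows $\xi_1,\dots,\xi_n$. Its optimal value and the lower bound estimator are
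\[
v_n(D)=\min_{x\in X}\frac1n\sum_{i=1}^nG(x,\xi_i),\qquad L_{n,t}=\frac1t\sum_{r=1}^tv_n(D_r).
\]
An \emph{ordinary Latin hypercube design} has entries
\begin{equation}\label{eq:lh}
\xi_{ik}=(b_k(i)-\delta_{b_k(i),k})/n,
\end{equation}
where $B=(b_1,\dots,b_m)$ is uniform on $S_n^m$ and $\Delta=(\delta_{\ell k})$ is independently uniform on $[0,1)^{n\times m}$. Under ILH the batches are independent designs of this kind, so $\var(L^{ILH}_{n,t})=\var(v_n)/t$.

A \emph{batch statistic} is a square-integrable function of $D$ that does not depend on the order of the rows. Our only assumption on the stochastic program is that $v_n$ is a nonconstant batch statistic. The next observation shows that no further structure in $B$ is available.

\begin{proposition}\label{prop:univ}
Every batch statistic $f$ that depends only on $B$ equals $v_n$ for some problem with $X$ a polytope, $G$ linear in $x$, and finitely many scenarios.
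\end{proposition}
\begin{proof}
Regard $B$ as a set of $n$ rows in $Z_n^m$. Let $X$ be the probability simplex on all such sets $B'$, put $M=\max f-\min f$, and define
\[
G(x,\xi)=\sum_{B'}x_{B'}\bigl(f(B')+nM\,1\{\lceil n\xi\rceil\notin B'\}\bigr).
\]
In the sample average, $x_B$ has coefficient $f(B)$. Every other $x_{B'}$ has coefficient at least $f(B')+M\ge f(B)$.
\end{proof}

\subsection{Sliced Orthogonal Array Based Sampling}

An orthogonal array of index one, OA$(n^2,m+1,n,2)$, has $n^2$ rows and $m+1$ columns over $n$ symbols, and any two columns contain each pair of symbols exactly once. Such an array requires $m\le n$. Algorithm~\ref{alg:solh} restates SOLH for these arrays. The estimator uses the first $t$ batches; Chen et al.\ (2014) call the case $t<n$ SPOLH.

\begin{algorithm}
\caption{SOLH with an Array of Index One}\label{alg:solh}
\begin{itemize}
\item[] {\bf Step 1.} Take an OA$(n^2,m+1,n,2)$ with columns $0,\dots,m$. It may be fixed or random; for example, its columns may have been shuffled. Apply an independent uniform permutation to the symbols of each column.
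\item[] {\bf Step 2.} For $r\in Z_n$, let $B_r$ consist of columns $1,\dots,m$ of the rows with symbol $r$ in column $0$.
\item[] {\bf Step 3.} Independently for each $(\ell,k)$, assign the $n$ equal subintervals of $[0,1)$ to the batches in random order. Draw entry $(\ell,k)$ of $\Delta_r$ uniformly from the subinterval of batch $r$. Form $D_r$ from $(B_r,\Delta_r)$ by \eqref{eq:lh}.
\end{itemize}
\end{algorithm}

For a prime power $n$, a \emph{Bush array} (Bush 1952) has rows indexed by $(r,i)\in\mathbb F_n^2$. Column $0$ contains $r$ and column $k$ contains $i+\gamma_kr$, where the \emph{slopes} $\gamma_1,\dots,\gamma_m\in\mathbb F_n$ are distinct. Up to relabeling rows and symbols, this form is preserved when columns are shuffled. A \emph{random Bush array} has slopes drawn uniformly without replacement.

\subsection{Decomposition of Batch Statistics}

We use standard facts about representations of $S_n$; see Diaconis (1988). Each partition $\nu$ of $n$ labels an irreducible real orthogonal representation $V_\nu$. Let $\chi_\nu$ be its character divided by its dimension. The conjugate partition $\nu'$ labels $\operatorname{sgn}\otimes V_\nu$. By Young's rule, $V_\nu$ occurs in the space of functions on $j$-tuples of distinct elements of $Z_n$ if and only if $\nu_1\ge n-j$. By Frobenius' formula, the value of $\chi_\nu$ at a transposition is
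\begin{equation}\label{eq:frob}
\omega(\nu)=\frac{\sum_i\nu_i(\nu_i-2i+1)}{n(n-1)}\le1-\frac{n-\nu_1}{n-1}.
\end{equation}
Roichman (1996) proved that there are absolute constants $\beta>0$ and $q\in(0,1)$ such that, for $n\ge5$ and every $\sigma\in S_n$ that moves exactly $j$ points,
\begin{equation}\label{eq:roich}
|\chi_\nu(\sigma)|\le\max\{\nu_1/n,\ \nu_1'/n,\ q\}^{\beta j}.
\end{equation}

The irreducible representations of $S_n^m$ are $V_\lambda=\bigotimes_kV_{\lambda^k}$, where $\lambda=(\lambda^1,\dots,\lambda^m)$. Put
\[
d_k=n-\lambda^k_1,\qquad d_k^*=n-\max\{\lambda^k_1,(\lambda^k)'_1\}.
\]
We call $d(\lambda)=\sum_kd_k$ the \emph{degree} and $d^*(\lambda)=\sum_kd_k^*$ the \emph{reduced degree}. We identify $\sigma\in S_n$ with $(\sigma,\dots,\sigma)$, and call $w\in V_\lambda$ \emph{invariant} if $\sigma w=w$ for all $\sigma\in S_n$.

Reordering the rows of a batch replaces $B$ by $B\sigma$ and leaves $\Delta$ unchanged. The batch statistics therefore form the space $\cH\otimes L^2(\Delta)$, where $\cH$ consists of the functions on $S_n^m$ with $f(B\sigma)=f(B)$. There is an orthogonal decomposition $\cH=\bigoplus_\lambda\cH_\lambda$. The elements of $\cH_\lambda$ are the functions $f(B)=\sum_j\ip{e_j}{Bw_j}$, where $(e_j)$ is an orthonormal basis of $V_\lambda$ and the $w_j$ are invariant. For such $f$ and any $g\in S_n^m$, Schur orthogonality gives
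\begin{equation}\label{eq:schur}
\E[f(B)f(Bg)]=\frac1{\dim V_\lambda}\sum_j\ip{w_j}{gw_j}.
\end{equation}
If exactly one $\lambda^k$ is nontrivial, there is no nonzero invariant vector. If exactly two are, say $\lambda^k$ and $\lambda^l$, an invariant unit vector $w$ exists only when they equal the same $\nu$. It is then a multiple of the identity matrix in $V_\nu\otimes V_\nu$, and
\begin{equation}\label{eq:two}
\ip w{gw}=\chi_\nu(g_k^{-1}g_l).
\end{equation}

For $u\subseteq Z_m$, let $\varepsilon_u(B)=\prod_{k\in u}\operatorname{sgn}(b_k)$. When $|u|$ is even and positive, $\varepsilon_u$ is a batch statistic, which we call a \emph{parity}. The parities are orthonormal, and together with the constants they span the spaces $\cH_\lambda$ with $d^*(\lambda)=0$. We put $\sigma^2_{\rm par}=\sum_u(\E[v_n\varepsilon_u])^2$, summed over all parities.

\section{Correlation Between Two Batches}\label{sec:cor}

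\subsection{The Covariance Operator}

The SOLH batches are exchangeable, so $\ip f{Tf'}=\E[f(D_1)f'(D_2)]$ defines a self-adjoint contraction $T$ on batch statistics. With $f=v_n-\E v_n$, we have
\begin{equation}\label{eq:ratio}
\frac{\var(L^{SOLH}_{n,t})}{\var(L^{ILH}_{n,t})}=1+(t-1)\frac{\ip f{Tf}}{\ip ff}.
\end{equation}

\begin{definition}
An element $g\in S_n^m$ is \emph{discordant} if $g_k(i)\ne g_l(i)$ for all $i$ and all $k\ne l$. In that case $g^{-1}$ is also discordant.
\end{definition}

Let $\mathcal S\subset L^2(\Delta)$ be spanned by the mean-zero functions of a single $\delta_{\ell k}$ that are constant on each of the $n$ subintervals in Step 3.

\begin{proposition}\label{prop:T}
Under SOLH, each batch is an ordinary Latin hypercube design, and $T=T_B\otimes T_\Delta$, where the factors have the following properties.
\begin{enumerate}
\item[(i)] Up to row order, $(B_1,B_2)$ is distributed as $(B,Bg)$, with $g$ discordant and independent of $B$. The operator $T_B$ preserves each $\cH_\lambda$. Its eigenvalues there lie between the extreme values of $\E\ip w{gw}$ over invariant unit vectors $w\in V_\lambda$.
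\item[(ii)] For a Bush array, we may take $g_k(i)=i+\gamma_kh$ with $h\ne0$.
\item[(iii)] $T_\Delta$ equals $1$ on constants and $-1/(n-1)$ on $\mathcal S$. On the orthogonal complement of these spaces, its norm is at most $(n-1)^{-2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The arrays $(B_r)$ and $(\Delta_r)$ are independent, which gives the product form.

(i) Condition on the array and on the permutation of column $0$. The first two slices are then elements $A_1,A_2\in S_n^m$, and $B_r=\Sigma A_r$ for a uniform $\Sigma\in S_n^m$. Thus $B_1$ is uniform, and $g=A_1^{-1}A_2$. If $g_k(i)=g_l(i)=j$, row $i$ of $A_2$ and row $j$ of $A_1$ agree in two columns, which is impossible. The rest follows from Schur orthogonality and \eqref{eq:schur}.

(ii) Index the rows of each slice by $i\in\mathbb F_n$.

(iii) For one entry, the two batches occupy distinct random subintervals. The corresponding operator is $1$ on constants, $-1/(n-1)$ on mean-zero step functions, and $0$ on the complement. The operator $T_\Delta$ is the tensor product of $nm$ copies of it.
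\end{proof}

It remains to estimate $\ip w{gw}$. By \eqref{eq:ratio}, we need an error of smaller order than $1/n$.

\subsection{Components of Low Degree}\label{sub:low}

We use a standard model of $V_\lambda$; see Keevash and Lifshitz (2023) for related estimates with a single permutation. Take $d=d(\lambda)$ \emph{slots}, of which $d_k$ belong to column $k$, and write $k(e)$ for the column of slot $e$. Let $\Omega\subseteq Z_n^d$ be the set of assignments $z=(z_e)$ in which slots of the same column have distinct values. The group $S_n^m$ acts by $(gz)_e=g_{k(e)}(z_e)$.

By Young's rule, $V_{\lambda^k}$ occurs among functions of $d_k$-tuples but not among functions of $(d_k-1)$-tuples. Summing over one coordinate therefore annihilates it. Hence we may regard each $w\in V_\lambda$ as a function on $Z_n^d$ that vanishes off $\Omega$, with
\begin{equation}\label{eq:zero}
\sum_{z_e}w(z)=0\ \text{ for every slot }e,\qquad \ip w{gw}=\sum_{z\in\Omega}w(z)w(gz).
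\end{equation}
The \emph{pattern} of $z$ is the partition of the slots into classes of equal value. An invariant $w$ takes a single value $w_\pi$ on all $z$ with pattern $\pi$. Let $N_{\pi\pi'}$ count the $z\in\Omega$ with pattern $\pi$ for which $gz$ has pattern $\pi'$.

\begin{lemma}\label{lm:low}
Let $g$ be discordant, and let $w\in V_\lambda$ be an invariant unit vector with $1\le d=d(\lambda)\le n/100$. Then $d\ge2$, and the following hold.
\begin{enumerate}
\item[(i)] If $d=2$, then two of the $\lambda^k$ equal $(n-1,1)$, and $\ip w{gw}=-1/(n-1)$.
\item[(ii)] If $d=3$ or $d\ge5$, then $\ip w{gw}=O(n^{-3/2})$.
\item[(iii)] If $d=4$, then
\begin{equation}\label{eq:four}
\ip w{gw}=\sum_{\pi\ne\pi'}w_\pi w_{\pi'}N_{\pi\pi'}+O(n^{-3/2}),
\end{equation}
where $\pi,\pi'$ range over the three partitions of the slots into two pairs. The sum has absolute value at most $2/(n-1)$, and at most $1/(n-1)$ if two slots belong to the same column.
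\end{enumerate}
\end{lemma}
\begin{proof}
The claims for $d\le2$ follow from \eqref{eq:two} and the remarks before it, since $g_k^{-1}g_l$ has no fixed point. Let $d\ge3$.

For $z\in\Omega$, form a bipartite graph with one edge for each slot $e$, joining the left vertex $z_e$ to the right vertex $(gz)_e$. Slots with the same left end belong to different columns, so they have different right ends. Thus the graph is simple. Let $s(z)$ be the number of left vertices of degree one, and let $\rho(z)$ be the number of left vertices minus the number of components. Define $s'$ and $\rho'$ in the same way on the right.

Consider the probability measures $p(z)=w(z)^2$ and $p'(z)=w(gz)^2$. For any $\Omega'\subseteq\Omega$,
\begin{equation}\label{eq:cs}
\sum_{z\in\Omega'}|w(z)w(gz)|\le\sqrt{p(\Omega')p'(\Omega')}.
\end{equation}
Under $p$, given the pattern of $z$, the values of the classes are sampled uniformly without replacement. Every estimate for $p$ also holds for $p'$ with left and right exchanged, because $g^{-1}$ is discordant. Put $\eta=d^2/(n-d)$.

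\emph{Step 1: vertices of degree one.} Fix a slot $e$ and the values of all other slots, and let $O$ be the set of these values. By invariance, $w$ is constant over $z_e\notin O$. By \eqref{eq:zero} and the Cauchy--Schwarz inequality,
\[
\sum_{z_e\notin O}w(z)^2=\frac1{n-|O|}\Bigl(\sum_{z_e\in O}w(z)\Bigr)^2\le\frac d{n-d}\sum_{z_e\in O}w(z)^2.
\]
Moving $z_e$ into $O$ lowers $s$ by one or two. Sum over all choices of $e$ and of the other values for which $z_e\notin O$ gives $s=j$. With $p_j=p(s=j)$, we obtain
\begin{equation}\label{eq:rec}
jp_j\le\eta\,(p_{j-1}+p_{j-2}).
\end{equation}
When $\eta\le1$, induction gives $p_j\le\eta^{j/2}$.

\emph{Step 2: coincidences.} Condition on the pattern of $z$. If $\rho\ge a$, there are $a$ pairs of slots, each pair with a common right end, that form a forest on the classes. There are at most $d^{2a}$ choices of these pairs. For a fixed choice, root the trees and reveal the values with parents first. Each of the $a$ non-root classes must take one specified value among at least $n-d$. Hence $p(\rho\ge a\mid\text{pattern})\le\eta^a$. Since $s$ is determined by the pattern,
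\begin{equation}\label{eq:joint}
p(\rho=a,\ s=j)\le\eta^{a+j/2}\qquad\text{when }\eta\le1.
\end{equation}

\emph{Step 3: the range $d\le n^{1/4}$.} Here $\eta\le2n^{-1/2}$. Let $W=2\rho+2\rho'+s+s'$. Apply \eqref{eq:cs} and \eqref{eq:joint} to each value of $(\rho,s,\rho',s')$. For $j_0\in\{6,16\}$, this gives
\begin{equation}\label{eq:W}
\sum_{z:\,W(z)\ge j_0}|w(z)w(gz)|\le\sum_{j\ge j_0}(j+1)^3\eta^{j/4}=O(\eta^{j_0/4}).
\end{equation}
A component with $y$ vertices contributes to $W$ the amount $2y-4$ plus its number of leaves. This is $2$ for an edge, $4$ for a path with two edges or a four-cycle, and at least $6$ otherwise. Since $d\ge3$, we have $W\ge6$ unless the whole graph is a four-cycle. For $d\le140$ we have $\eta=O(1/n)$, so all $z$ other than four-cycles contribute $O(n^{-3/2})$ by \eqref{eq:W}.

If $W\le15$, there are at most seven components, each with at most nine vertices and hence at most twenty edges. For $d>140$ we therefore have $W\ge16$ for all $z$, and \eqref{eq:W} gives $O(n^{-2})$.

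\emph{Step 4: the range $n^{1/4}<d\le n/100$.} Put $H=\lceil\sqrt d\,\rceil$. We cover $\Omega$ by three sets.

Let $\Omega_1$ be the set where some left vertex has degree at least $H$. Given that vertex and $H$ of its slots, the values of $H$ distinct classes of $gz$ are prescribed. Thus $p'(\Omega_1)\le nd^H(n-d)^{-H}\le n\,99^{-H}$.

Let $\Omega_2=\{s'\ge d/2\}$. For $j\ge d/4$, \eqref{eq:rec} gives $p_j\le\frac12\max(p_{j-1},p_{j-2})$. By induction, $p_j\le2^{-(j-d/4)/2}$. Exchanging left and right, we get $p'(\Omega_2)\le d\,2^{-d/8}$.

Let $\Omega_3$ be the rest. Under $p$, condition on a pattern whose classes have sizes $n_i<H$, and reveal their values in order. Let $U_i$ count the slots of class $i$ whose right end has appeared earlier. Then $0\le U_i\le H$ and $\E[U_i\mid\text{past}]\le n_id/(n-d)\le n_i/99$. Since $2^y\le1+y$ on $[0,1]$, we have $\E\,2^{\sum U_i/H}\le e^{d/(99H)}$. There are $d-\sum U_i$ right vertices, and on $\Omega_3$ there are at most $(d+s')/2<3d/4$ of them. Markov's inequality gives
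\[
p(\Omega_3)\le2^{-d/(4H)}e^{d/(99H)}\le e^{-d/(7H)}.
\]
All three bounds are $O(n^{-3})$, so \eqref{eq:cs} completes the proof of (ii).

\emph{Step 5: four-cycles.} For $d=4$, the four-cycles contribute exactly the sum in \eqref{eq:four}. A four-cycle is connected, so $z$ is determined by $\pi$, $\pi'$ and one coordinate. Together with $\|w\|=1$, this gives
\begin{equation}\label{eq:N}
N_{\pi\pi'}\le n,\qquad n(n-1)\sum_\pi w_\pi^2\le1.
\end{equation}
If at most $j$ of the $w_\pi$ are nonzero, then $\sum_{\pi\ne\pi'}|w_\pi w_{\pi'}|\le(j-1)\sum_\pi w_\pi^2$. We can always take $j=3$. If two slots belong to the same column, $w$ vanishes on the pattern that pairs them, and we can take $j=2$.
\end{proof}

\subsection{Components of High Degree}

For large degrees we need an inequality that treats all columns at once. Its scalar case, with singleton sets $M_k$, is the inequality of Carlen et al.\ (2006), and we follow their idea of smoothing along transpositions. We combine it with the theorem of Lieb (1973) and Ando (1979) that $(F,F')\mapsto F^{1/2}\otimes F'^{1/2}$ is jointly concave on positive semidefinite matrices, in the semidefinite order $\preceq$.

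\begin{lemma}\label{lm:cll}
Let $M_1,\dots,M_m$ be disjoint subsets of $Z_n$. For each $k$, let $F_k(\sigma)$ be a positive semidefinite matrix that depends on $\sigma\in S_n$ only through its restriction to $M_k$. For uniform $\sigma$,
\[
\E\Bigl[\bigotimes_kF_k(\sigma)^{1/2}\Bigr]\preceq\bigotimes_k\bigl(\E F_k(\sigma)\bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
For a transposition $\tau$, put $F_k^\tau(\sigma)=\frac12(F_k(\sigma)+F_k(\tau\sigma))$. These functions again satisfy the hypothesis. For fixed $\sigma$, we have $F_k(\tau\sigma)=F_k(\sigma)$ unless $\sigma(M_k)$ contains a point moved by $\tau$, which happens for at most two $k$. Concavity in these two factors gives
\[
\tfrac12\bigotimes_kF_k(\sigma)^{1/2}+\tfrac12\bigotimes_kF_k(\tau\sigma)^{1/2}\preceq\bigotimes_kF_k^\tau(\sigma)^{1/2}.
\]
So replacing every $F_k$ by $F_k^\tau$ can only increase the left side of the claimed inequality. The maps $F\mapsto F^\tau$ are orthogonal projections on a finite-dimensional space, and only constant functions are fixed by all of them. When we apply them in cyclic order, $F_k$ therefore converges to $\E F_k$. The result follows by continuity.
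\end{proof}

\begin{lemma}\label{lm:high}
There is an absolute constant $c_1>0$ such that, for every discordant $g$ and every invariant unit vector $w\in V_\lambda$ with $d^*(\lambda)\ge n/100$,
\[
|\ip w{gw}|\le\exp\bigl(-c_1\lfloor n/(8m)\rfloor\bigr).
\]
\end{lemma}
\begin{proof}
Put $J=\lfloor n/(8m)\rfloor$ and $d^*=d^*(\lambda)$. We may assume $J\ge1$. Choose distinct points $y_1,y_1',\dots,y_J,y_J'\in Z_n$, and let $\tau_{kj}$ be the transposition of $g_k(y_j)$ and $g_k(y_j')$. Call $(k,j)$ \emph{private} if neither of these two points is moved by $\tau_{li}$ for any $(l,i)\ne(k,j)$.

If $(k,j)$ is not private, then for some $y\in\{y_j,y_j'\}$ and $l\ne k$, the point $g_l^{-1}g_k(y)\ne y$ is also a chosen point. For a uniformly random choice, this has probability at most $2(m-1)(2J-1)/(n-1)\le1/2$. We may therefore fix the points so that the numbers
\[
a_j=\sum_{k:\,(k,j)\text{ private}}d_k^*
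\]
satisfy $\sum_ja_j\ge Jd^*/2$. Since $a_j\le d^*$, at least $J/3$ of them are at least $d^*/4\ge n/400$.

For $S\subseteq Z_J$, let $h_S\in S_n^m$ have $k$th component $\prod_{j\in S}\tau_{kj}$. These elements form a group. Each has the form $g\sigma g^{-1}$ with $\sigma\in S_n$, so it fixes $gw$. Their average $Q$ is thus an orthogonal projection with $Qgw=gw$, and
\begin{equation}\label{eq:Q}
\ip w{gw}^2\le\|Qw\|^2=2^{-J}\sum_S\ip w{h_Sw}.
\end{equation}

The transpositions $\tau_{kj}$ move at most $2mJ\le n/4$ points in total. For each private $(k,j)$, add a different unmoved point to the two points of $\tau_{kj}$ to obtain a triple $M_{kj}$. The triples are disjoint, and no other transposition moves a point of $M_{kj}$.

Fix $S$. Since $w$ is invariant, $\ip w{h_Sw}$ is unchanged when we conjugate $h_S$ by an element of $S_n$ that permutes each triple uniformly and independently. Averaging replaces each private $\tau_{kj}$ by the mean $A_{kj}$ of the three transpositions of $M_{kj}$, acting on the $k$th tensor factor. The other transpositions are unchanged. All these operators commute, and $A_{kj}^2$ is the mean of the three even permutations of $M_{kj}$, which is an orthogonal projection. Let $P_k$ be the product of the $A_{kj}^2$ over the $j\in S$ with $(k,j)$ private, and let $J_k$ be the number of such $j$. The Cauchy--Schwarz inequality and Lemma~\ref{lm:cll} give
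\begin{equation}\label{eq:P}
\ip w{h_Sw}^2\le\Bigl\langle w,\bigotimes_kP_k\,w\Bigr\rangle
=\Bigl\langle w,\E\Bigl[\bigotimes_k\sigma P_k\sigma^{-1}\Bigr]w\Bigr\rangle
\le\prod_k\Bigl(\frac{\tr P_k}{\dim V_{\lambda^k}}\Bigr)^{1/2}.
\end{equation}
In the lemma we took $M_k=\bigcup_jM_{kj}$ and $F_k(\sigma)=\sigma P_k\sigma^{-1}$. This projection is its own square root, and its mean is a scalar by Schur's lemma.

Each ratio in \eqref{eq:P} is the expectation of $\chi_{\lambda^k}$ at a product of $J_k$ disjoint independent factors. Each factor is the identity with probability $1/3$ and a three-cycle otherwise. We have $\max\{1-d_k^*/n,q\}\le e^{-(1-q)d_k^*/n}$, so \eqref{eq:roich} gives
\[
\frac{\tr P_k}{\dim V_{\lambda^k}}\le\Bigl(\tfrac13+\tfrac23e^{-3\beta(1-q)d_k^*/n}\Bigr)^{J_k}\le e^{-4cJ_kd_k^*/n}
\]
for an absolute $c>0$, because $d_k^*/n\le1$. Since $\sum_kJ_kd_k^*=\sum_{j\in S}a_j$, we obtain $|\ip w{h_Sw}|\le\prod_{j\in S}e^{-ca_j/n}$. Substituting into \eqref{eq:Q} yields
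\[
\ip w{gw}^2\le\prod_{j=1}^J\frac{1+e^{-ca_j/n}}2\le\Bigl(\frac{1+e^{-c/400}}2\Bigr)^{J/3}.\qedhere
\]
\end{proof}

The next result shows that Lemmas~\ref{lm:low} and~\ref{lm:high} cover every component. Given $\lambda$, let $u=\{k:(\lambda^k)'_1>\lambda^k_1\}$, and obtain $\mu$ from $\lambda$ by conjugating $\lambda^k$ for $k\in u$. Then $V_\lambda=\varepsilon_u\otimes V_\mu$ and $d(\mu)=d^*(\lambda)$.

\begin{proposition}\label{prop:all}
There is an absolute constant $c_0>0$ with the following property. Let $m\le c_0n/\log n$, let $g$ be discordant, and let $w\in V_\lambda$ be an invariant unit vector.
\begin{enumerate}
\item[(i)] If $d^*(\lambda)>n/100$, then $\ip w{gw}=O(n^{-3/2})$.
\item[(ii)] Otherwise $w$ is also invariant in $V_\mu$, and $\ip w{gw}$ equals $\varepsilon_u(g)$ times its value in $V_\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from Lemma~\ref{lm:high} with $c_0=c_1/12$. For (ii), it suffices to show that $|u|$ is even. If it were odd, every transposition in $S_n$ would change the sign of $w$ as an element of $V_\mu$. In the model of \S\ref{sub:low}, every $z\in\Omega$ is fixed by some transposition, so we would have $w=0$.
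\end{proof}

\section{Worst-Case Variance of SOLH}\label{sec:worst}

\subsection{General Arrays}

Put $\kappa=1$ if $m\le3$ and $\kappa=2$ if $m\ge4$.

\begin{theorem}\label{thm:main}
Let $m\le c_0n/\log n$. For every array in Algorithm~\ref{alg:solh} and every batch statistic $v_n$,
\[
\var(L^{SOLH}_{n,t})\le\Bigl[1+\frac{t-1}{n-1}\bigl(\kappa+O(n^{-1/2})\bigr)\Bigr]\var(L^{ILH}_{n,t})+\frac{t-1}t\,\sigma^2_{\rm par}.
\]
In particular, if $\sigma^2_{\rm par}=0$, then $\var(L^{SOLH}_{n,t})\le(3+O(n^{-1/2}))\var(L^{ILH}_{n,t})$.
\end{theorem}
\begin{proof}
The mean-zero batch statistics are the orthogonal sum of three spaces, each preserved by $T$. The first is spanned by the parities, and there $\|T\|\le1$. The second is the sum of the $\cH_\lambda$ with $d^*(\lambda)\ge1$. There $\|T\|\le\kappa/(n-1)+O(n^{-3/2})$, by Proposition~\ref{prop:T}(i), Lemma~\ref{lm:low} and Proposition~\ref{prop:all}. The third consists of the statistics with $\E[f\mid B]=0$. There $\|T\|\le1/(n-1)$, by Proposition~\ref{prop:T}(iii). Now apply \eqref{eq:ratio}.
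\end{proof}

The following examples show that the parity term is needed and that $\kappa$ cannot be lowered. In each of them $v_n$ does not depend on $\Delta$. Hence it satisfies the monotonicity condition of Chen et al.\ (2014), and SLH has the same variance as ILH.

\begin{example}\label{ex:par}
Let $X$ be the convex hull of the even $n\times n$ permutation matrices, and let $G(x,\xi)=-x_{\lceil n\xi^1\rceil,\lceil n\xi^2\rceil}$. The best agreement of an odd permutation with an even one is in $n-2$ places, so
\[
v_n=-1+(1-\varepsilon_{\{1,2\}})/n.
\]
Take any Bush array with $n\ge3$. Every nonzero translation of $\mathbb F_n$ is an even permutation: it has odd order if $n$ is odd, and otherwise it is a product of $n/2$ transpositions. By Proposition~\ref{prop:T}(ii), all batches have the same parities, and so they all return the same optimal value. Hence
\[
\var(L^{SOLH}_{n,t})=t\,\var(L^{ILH}_{n,t}),
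\]
which is the largest ratio that any dependence between batches can produce. The sample variance of the $t$ optimal values is zero, although the estimator is random.
\end{example}

For the next two examples, let $n\ge4$ be a power of two. Let $\phi=1$ on $(0,\frac12]$ and $\phi=-1$ on $(\frac12,1]$. Put $a=(\phi(\ell/n))_{\ell\in Z_n}$ and $Y_{kl}=n^{-1}\sum_i\phi(\xi_{ik})\phi(\xi_{il})$.

\begin{example}\label{ex:two}
Take any Bush array, $X=[-1,1]$, and $G(x,\xi)=x^2-2x\phi(\xi^1)\phi(\xi^2)$, so that $v_n=-Y_{12}^2$. The symmetric matrices with zero diagonal and zero row sums form the representation $V_{(n-2,2)}$, of dimension $n(n-3)/2$. The matrix with off-diagonal entries $a_ia_j+1/(n-1)$ and zero diagonal belongs to it, and differs from $aa^T$ by a matrix fixed by $S_n$. Since $n^2Y_{12}^2=\ip{b_1^{-1}(aa^T)}{b_2^{-1}(aa^T)}$, the centered statistic $v_n-\E v_n$ lies in the component with $\lambda^1=\lambda^2=(n-2,2)$ and all other $\lambda^k$ trivial.

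The trace of a permutation on $V_{(n-2,2)}$ is its number of fixed two-element sets minus its number of fixed points. For the translation $g_1^{-1}g_2$ this is $n/2$. By \eqref{eq:two} and \eqref{eq:ratio},
\[
\frac{\var(L^{SOLH}_{n,t})}{\var(L^{ILH}_{n,t})}=1+\frac{t-1}{n-3}.
\]
Using the whole array therefore more than doubles the variance.

Now take the linear objective $G(x,\xi)=x\phi(\xi^1)\phi(\xi^2)$ with $m=2$, so that $v_n=-|Y_{12}|$. The functions on $(n/2)$-element subsets of $Z_n$ form the representation $\bigoplus_{j=0}^{n/2}V_{(n-j,j)}$. Hence the functions of $Y_{12}$ are spanned by one function from each component $\lambda^1=\lambda^2=(n-j,j)$. For $j=1$ this is $Y_{12}$, which is uncorrelated with $|Y_{12}|$ by symmetry. For $j=2$ it is $Y_{12}^2-\E Y_{12}^2$. For $j\ge3$ the correlation between batches is $O(n^{-3/2})$, by Lemma~\ref{lm:low} and Proposition~\ref{prop:all}. The standardized hypergeometric variable $\sqrt n\,Y_{12}$ converges, with all moments, to a standard normal variable. For $t=n$, the variance ratio is thus
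\[
1+\operatorname{corr}(|Y_{12}|,Y_{12}^2)^2+O(n^{-1/2})\longrightarrow1+\frac1{\pi-2}\approx1.88.
\]
Here the variance under ILH has the usual order $1/(nt)$, so the loss is in the leading term. The asymptotic formula of Chen et al.\ (2014) does not apply, because the optimal solution is not unique.
\end{example}

\begin{example}\label{ex:three}
Let $m\ge4$, and take a Bush array with $\gamma_1+\gamma_2+\gamma_3+\gamma_4=0$. By Proposition~\ref{prop:univ}, there is a problem with
\[
v_n=Y_{12}Y_{34}+Y_{13}Y_{24}+Y_{14}Y_{23}.
\]
Put $\Pi_{ij}=1\{i=j\}-1/n$. Then $n^2v_n=\ip{a^{\otimes4}}{Bw}$, where
\[
w(z)=\Pi_{z_1z_2}\Pi_{z_3z_4}+\Pi_{z_1z_3}\Pi_{z_2z_4}+\Pi_{z_1z_4}\Pi_{z_2z_3}
\]
is an invariant vector of $V_{(n-1,1)}^{\otimes4}$. In particular $\sigma^2_{\rm par}=0$. We have $\|w\|^2=3(n-1)^2+6(n-1)$. In $\ip w{gw}$, each of the three products of equal pairings contributes $(-1)^2$. Each of the other six contributes the trace of $\Pi$ times the translation by $(\gamma_1+\dots+\gamma_4)h=0$, which is $n-1$. The correlation between batches is therefore $(2n-1)/(n^2-1)$, and
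\[
\frac{\var(L^{SOLH}_{n,n})}{\var(L^{ILH}_{n,n})}=\frac{3n}{n+1}.
\]
Shuffling the columns need not remove this loss. Let $m=4$, let $n$ be a power of four, and take the four elements of $\mathbb F_4$ as slopes. Whichever of the five columns is used for slicing, a linear change of $(r,i)$ over $\mathbb F_4$ again gives these four slopes, whose sum is zero.
\end{example}

\subsection{Random Bush Arrays}

Example~\ref{ex:three} relies on a relation among the slopes, which a random choice usually avoids. Put $\kappa_n=0$ for odd $n$ and $\kappa_n=1$ for even $n$.

\begin{lemma}\label{lm:bush}
For a random Bush array with any $m\le n$, and any invariant unit vector $w\in V_\lambda$ with $d(\lambda)=4$,
\[
|\E\ip w{gw}|\le\kappa_n/(n-1)+O(n^{-3/2}).
\]
\end{lemma}
\begin{proof}
Consider a term of \eqref{eq:four}, and let $k_1,\dots,k_4$ be the columns of the slots in their order around the four-cycle. If $N_{\pi\pi'}>0$, then cyclically consecutive columns differ, and Proposition~\ref{prop:T}(ii) gives
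\[
\gamma_{k_1}-\gamma_{k_2}+\gamma_{k_3}-\gamma_{k_4}=0.
\]
If some column occurs exactly once, this relation has probability at most $1/(n-3)$. By \eqref{eq:N}, the term then has expectation $O(n^{-2})$. Otherwise $k_1=k_3\ne k_2=k_4$, and the relation reads $2(\gamma_{k_1}-\gamma_{k_2})=0$. This is impossible for odd $n$. For even $n$, use the bound $1/(n-1)$ in Lemma~\ref{lm:low}(iii).
\end{proof}

\begin{theorem}\label{thm:bush}
For a random Bush array with $m\le c_0n/\log n$,
\[
\sup_{v_n:\ \sigma^2_{\rm par}=0}\ \frac{\var(L^{SOLH}_{n,n})}{\var(L^{ILH}_{n,n})}=
\begin{cases}1+O(n^{-1/2}),&n\text{ odd},\\ 2+O(n^{-1/2}),&n\text{ even}.\end{cases}
\]
\end{theorem}
\begin{proof}
We have $\varepsilon_u(g)=1$ for all $u$, as in Example~\ref{ex:par}. By Proposition~\ref{prop:all} and Lemmas~\ref{lm:low} and~\ref{lm:bush}, $T_B$ equals $1$ on the components with $d^*=0$ and $-1/(n-1)$ on those with $d^*=2$. On all others its norm is at most $\kappa_n/(n-1)+O(n^{-3/2})$. By Proposition~\ref{prop:T}(iii), every eigenvalue of $T$ on the complement of the constants and parities is then at most $\kappa_n/(n-1)+O(n^{-3/2})$. This proves the upper bounds.

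For even $n$, Example~\ref{ex:two} gives the lower bound. For odd $n$, take $G(x,\xi)=\cos(2\pi n^2\xi^1)$. Then $v_n$ lies in the kernel of $T_\Delta$, and the ratio is $1$.
\end{proof}

\section{SOLH with Random Swaps}\label{sec:swap}

Exchanging two entries in a column of a batch reverses its sign, and changes only two scenarios. We use such swaps to remove the parity term while keeping almost all of the stratification.

\subsection{Construction}

Algorithm~\ref{alg:sw} defines the scheme, which we denote by SW. It has two versions:
\begin{enumerate}
\item[(a)] for $m\le c_0n/\log n$, the number of swaps $K$ is $0$ or $1$ with equal probability;
\item[(b)] for any $m\le n$, the number $K$ is Poisson with mean $75\log n$.
\end{enumerate}

\begin{algorithm}
\caption{SOLH with Random Swaps}\label{alg:sw}
\begin{itemize}
\item[] {\bf Step 1.} Generate $D_1,\dots,D_t$ by Algorithm~\ref{alg:solh}.
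\item[] {\bf Step 2.} Independently for each batch and each column, draw $K$. Then, $K$ times, exchange the entries of that column in a uniformly chosen pair of distinct rows.
\end{itemize}
\end{algorithm}

\subsection{Theoretical Results}

Let $R^2$ be the fraction of $\var(v_n)$ explained by least-squares regression of $v_n$ on all statistics of the forms
\begin{equation}\label{eq:lin}
\sum_{i=1}^n\psi(\lceil n^2\xi_{ik}\rceil)\qquad\text{and}\qquad\sum_{i=1}^n\psi(\lceil n\xi_{ik}\rceil,\lceil n\xi_{il}\rceil).
\end{equation}
These are the main effects and bivariate interactions that a full SOLH design integrates exactly.

\begin{theorem}\label{thm:sw}
In either version of Algorithm~\ref{alg:sw}, the following hold for every batch statistic $v_n$.
\begin{enumerate}
\item[(i)] Each batch is an ordinary Latin hypercube design, so $\E L^{SW}_{n,t}=\E L^{ILH}_{n,t}$.
\item[(ii)] For every array, $\var(L^{SW}_{n,t})\le(1+\kappa+O(n^{-1/2}))\var(L^{ILH}_{n,t})$.
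\item[(iii)] For a random Bush array with $n$ odd,
\[
\frac{\var(L^{SW}_{n,t})}{\var(L^{ILH}_{n,t})}=1-\frac{t-1}{n-1}\bigl(R^2+O(n^{-1/2})\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A swap in column $k$ multiplies $b_k$ on the right by a uniform transposition and leaves $\Delta$ unchanged. This proves (i). By Schur's lemma, averaging over the swaps in one batch multiplies $\cH_\lambda$ by a scalar $\theta_\lambda\in[0,1]$, where
\[
\theta_\lambda=\prod_k\frac{1+\omega(\lambda^k)}2\ \text{ in (a)},\qquad
\theta_\lambda=\prod_kn^{-75(1-\omega(\lambda^k))}\ \text{ in (b)}.
\]
Thus \eqref{eq:ratio} holds for SW with $T_B$ replaced by $\theta_\lambda^2T_B$ on each $\cH_\lambda$.

We claim that this operator has norm $O(n^{-3/2})$ unless $d(\lambda)\in\{0,2,4\}$. In version (b), Lemma~\ref{lm:low} covers $d(\lambda)\le n/100$. For larger degrees, \eqref{eq:frob} gives $\theta_\lambda^2\le n^{-150d(\lambda)/(n-1)}\le n^{-3/2}$. In version (a), Lemma~\ref{lm:low} and Proposition~\ref{prop:all} cover every case except $d^*(\lambda)\le4$ with $u\ne\emptyset$. In that case, \eqref{eq:frob} gives $\omega(\lambda^k)=-\omega(\mu^k)=-1+O(1/n)$ for $k\in u$, so $\theta_\lambda^2=O(n^{-2})$. This proves the claim.

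For $d(\lambda)=2$, we have $\omega((n-1,1))=1-2/(n-1)$, so $\theta_\lambda=1-O(n^{-1}\log n)$. The operator there equals $-1/(n-1)+O(n^{-3/2})$. For $d(\lambda)=4$, its norm is at most $\kappa/(n-1)+O(n^{-3/2})$ by Lemma~\ref{lm:low}. Together with Proposition~\ref{prop:T}(iii), this proves (ii).

In (iii), Lemma~\ref{lm:bush} improves the bound for $d(\lambda)=4$ to $O(n^{-3/2})$. Let
\[
\mathcal A=\mathcal S\oplus\bigoplus_{d(\lambda)=2}\cH_\lambda.
\]
On mean-zero statistics, the covariance operator is then $-1/(n-1)$ times the projection onto $\mathcal A$, plus an operator of norm $O(n^{-3/2})$. After centering, the statistics of the first kind in \eqref{eq:lin} span $\mathcal S$. Those of the second kind are the linear functions of the permutation matrix of $b_lb_k^{-1}$. After centering, they span the component with $\lambda^k=\lambda^l=(n-1,1)$ and all other partitions trivial. By Lemma~\ref{lm:low}(i), these are all the components of degree two. The projection of $v_n$ onto $\mathcal A$ therefore has variance $R^2\var(v_n)$, and \eqref{eq:ratio} gives the result.
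\end{proof}

Part (iii) has the form of the classical variance formulas for sample means: the stratified part of the variance is removed and the rest is unchanged. Here it holds uniformly over all stochastic programs, including integer programs and programs with many optimal solutions, and the program may depend on $n$.

\subsection{Practical Considerations}

The results support using an odd prime power $n$, random slopes, and swaps. None of these changes the number or size of the problems to be solved. Powers of two, which Chen et al.\ (2014) use in their experiments, carry the loss in Example~\ref{ex:two} for every choice of slopes. That loss is proportional to the fraction of the array used, and is about $25\%$ for $n=128$ and $t=32$. Example~\ref{ex:par} is an artificial problem, and we do not claim that parity is significant in typical applications. The swaps make it unnecessary to check.

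The restriction to index one cannot simply be dropped. Stack $j$ copies of a Bush array over $\mathbb F_4$, and apply the general SOLH construction to obtain $t=4$ batches of size $n=4j$. The symbols then correspond to the quarters of $(0,1]$. In each column, $\phi$ becomes, up to sign, a uniformly chosen nontrivial additive character of $\mathbb F_4$. With probability $1/3$, columns $1$ and $2$ receive the same character, and $Y_{12}^2=1$ in every batch. Otherwise $Y_{12}=0$ in every batch. For both problems in Example~\ref{ex:two}, the estimator thus has variance $2/9$ for all $n$, while the variance under ILH tends to zero.

\section{Conclusions and Future Work}\label{sec:con}

We have determined how much variance can be lost by taking SAA batches from an orthogonal array of index one. Apart from parity, two batches have maximal correlation at most $(2+o(1))/n$, which limits the loss to a sharp factor of three. Parity can remove the whole benefit of using several batches. Random swaps, with a random Bush array of odd order, reduce the worst-case factor to $1+O(n^{-1/2})$ in every admissible dimension.

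Several questions remain. For SOLH without swaps, we have not proved Theorem~\ref{thm:main} in the range $c_0n/\log n<m\le n$. We have not optimized the constants or run numerical experiments, and the asymptotic bounds may need large $n$ to be informative. Finally, it would be useful to find conditions on arrays of higher index, such as the Bose--Bush arrays, under which a worst-case guarantee holds.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, M., X. Kong, K. Li. 2016. A general theory for orthogonal array based Latin hypercube sampling. \emph{Statist. Sinica} 26 761--777.

Alon, N., M. Tarsi. 1992. Colorings and orientations of graphs. \emph{Combinatorica} 12 125--134.

Ando, T. 1979. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.} 26 203--241.

Bush, K. A. 1952. Orthogonal arrays of index unity. \emph{Ann. Math. Statist.} 23 426--434.

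Carlen, E., E. H. Lieb, M. Loss. 2006. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.} 13 1--18.

Chen, J., C. H. Lim, P. Z. G. Qian, J. Linderoth, S. J. Wright. 2014. Validating sample average approximation solutions with negatively dependent batches. arXiv:1404.7208.

Diaconis, P. 1988. \emph{Group Representations in Probability and Statistics}. Institute of Mathematical Statistics.

Diaconis, P., M. Shahshahani. 1981. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57 159--179.

Dimension-specific numerical integration variance for general orthogonal array-based designs. Preprint, arXiv:2612.41809.

Fitas, R. 2026. The cost of balance in order-sampled model comparisons. arXiv:2612.04425.

Franceti\'c, N., S. Herke, I. M. Wanless. 2018. Parity of sets of mutually orthogonal Latin squares. \emph{J. Combin. Theory Ser. A} 155 67--99.

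Hwang, Y., X. He, P. Z. G. Qian. 2016. Sliced orthogonal array-based Latin hypercube designs. \emph{Technometrics} 58 50--61.

Keevash, P., N. Lifshitz. 2023. Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030.

Larsen, M., A. Shalev. 2008. Characters of symmetric groups: sharp bounds and applications. \emph{Invent. Math.} 174 645--687.

Lieb, E. H. 1973. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11 267--288.

Mak, W.-K., D. P. Morton, R. K. Wood. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24 47--56.

McKay, M. D., R. J. Beckman, W. J. Conover. 1979. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21 239--245.

Owen, A. B. 1994. Lattice sampling revisited: Monte Carlo variance of means over randomized orthogonal arrays. \emph{Ann. Statist.} 22 930--945.

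Owen, A. B. 1997. Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34 1884--1910.

Qian, P. Z. G. 2012. Sliced Latin hypercube designs. \emph{J. Amer. Statist. Assoc.} 107 393--399.

Roichman, Y. 1996. Upper bound on the characters of the symmetric groups. \emph{Invent. Math.} 125 451--485.

Stein, M. 1987. Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics} 29 143--151.

\endgroup
\end{document}
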